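# Rounds Versus Evaluations in Allocating Public Projects with Positive Complementarities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a planner who must locate an optimal package among $n$ public projects with positive complementarities. The planner can evaluate many packages at once but can wait for only $r$ rounds of results. We allow randomization and count evaluations, not computation. For $r\le\sqrt n/(\log n)^{3/2}$, we show that $2^{\Theta(n/r)}$ evaluations are necessary and sufficient. When no complementarity involves more than $k$ projects, we prove a lower bound of order $\binom{\lfloor n/(r+1)\rfloor}{k}/(k^2\log n)$. A polynomial budget therefore requires $\Omega(n/\log n)$ rounds once $k$ is a large enough multiple of $\log n$. For fixed $k$ and integer coefficients whose complementarities total at most $H$, with $n\le H\le2^{\sqrt n}$, a polynomial budget suffices with $O(\log H/\log n)$ rounds. This is optimal when $k$ is large relative to the degree of the polynomial.

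## 1 Introduction

Page (1994) describes three ways to choose among interdependent public projects. The planner can evaluate every package, evaluate the projects simultaneously, or evaluate them one after another. The first is too costly, and the other two can miss the optimum. Page constructs an algorithm that always finds it, and he closes by considering how far the search can be carried out in parallel.

That last question matters because a cost-benefit study takes time as well as money. A planner can commission many studies together, but the planner who wants to use one study in designing the next must wait for it. We ask how many evaluations are needed when only $r$ such waits are allowed.

Functions with positive complementarities are supermodular, so the literature on submodular minimization gives one end of the answer. Polynomially many evaluations in $O(n\log n)$ rounds suffice (Jiang 2021; see also Ene and Nguyen 2026). For general supermodular functions, a polynomial budget requires $\Omega(n/\log n)$ rounds (Chakrabarty, Graur, Jiang and Sidford 2022). It requires about $n^{1/3}$ rounds even when the values are small integers (Chakrabarty, Chen and Khanna 2021).

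These lower bounds leave Page's class open. The functions behind the first, for example, have negative coefficients on sets of three projects. For pairwise complementarities, which correspond to minimum $s$–$t$ cuts, Assadi, Chen and Khanna (2019) show that computing the optimal value takes $\Omega(n^2/(r^5\log n))$ evaluations. Such functions can be learned completely in one round with $O(n^2)$ evaluations.

Our main result is that, for all $r\le\sqrt n/(\log n)^{3/2}$, the number of evaluations required for Page's whole class is $2^{\Theta(n/r)}$. The lower bound also shows that positivity does not make a polynomial budget parallelizable: $\Omega(n/\log n)$ rounds are still required. The upper bound comes from a new algorithm, ALGO–R.

We obtain two further results. Page cautions that *decomposition size*, the largest number of projects in a single complementarity, can be a poor measure of difficulty. We show that for a fixed number of rounds it is exactly the right worst-case exponent. We also show that, for fixed decomposition size and a large enough polynomial budget, long delays arise only when the coefficients span many orders of magnitude.

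Section 2 defines the problem. Section 3 gives the lower bound, whose proof is in the appendix. Section 4 shows how to estimate a value function on a lattice of packages, and Section 5 uses these estimates in ALGO–R. Section 6 treats coefficients of bounded size. Section 7 states what remains unresolved.

## 2 The Multiple Public Projects Problem

### 2.1 Preliminaries

The set of **projects** is $N=\{1,\dots,n\}$, with $n\ge4$. A **package** is a subset of $N$. We write $\log$ for the logarithm to base two.

*A **value function** $V$, with $V(\emptyset)=0$, has unique **coefficients** $\beta_I$ such that*
$$V(X)=\sum_{I\subseteq X}\beta_I\qquad\forall\,X\subseteq N .$$

*For $2\le k\le n$, the class $\mathbf{POS}_k$ consists of the value functions satisfying (i) and (ii):*

*(i) $\beta_I\ge0$ if $|I|\ge2$;*

*(ii) $\beta_I=0$ if $|I|>k$.*

Isolated values may have either sign. Page's class POS is $\mathrm{POS}_n$. Up to sign and complementation, its members are coverage functions plus an affine term.

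We use two elementary facts. First, every $V\in\mathrm{POS}$ is supermodular, as can be checked one coefficient at a time:
$$V(X)+V(Y)\le V(X\cup Y)+V(X\cap Y).\tag{1}$$
Second, inclusion–exclusion gives, for all $S,C\subseteq N$,
$$m(S,C):=\sum_{S\subseteq I\subseteq C}\beta_I=\sum_{A\subseteq S}(-1)^{|A|}\,V(C\setminus A).\tag{2}$$

### 2.2 Simultaneous and Sequential Evaluation

In a **round**, an algorithm names a list of packages and then learns their exact values. The list may depend on random choices and on the values learned in earlier rounds. After its last round, the algorithm announces a package.

*The **number of evaluations required**, $q(n,k,r)$, is the least $q$ for which some algorithm uses at most $r$ rounds and $q$ evaluations in total, and announces an optimal package with probability at least $2/3$ for every $V\in\mathrm{POS}_k$.*

Evaluating all packages of at most $k$ projects determines every coefficient. Hence $q(n,k,1)\le\sum_{i\le k}\binom ni$.

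## 3 Relays

We construct value functions in which the decision on one group of projects determines which complementarities matter for the next. Layers of geometrically decreasing weight also appear in Assadi, Chen and Khanna (2019) and in Chakrabarty, Graur, Jiang and Sidford (2022).

Choose disjoint **stages** $N_1,\dots,N_\ell\subseteq N$, each containing $b\ge k$ projects. Put
$$d=k-1,\qquad D=\binom bd,\qquad \Lambda=5bD .$$
A **key** of stage $j$ is a $d$-element subset of $N_j$. Stage $0$ has the single key $\emptyset$. For each key $a$ of stage $j-1$ and each $e\in N_j$, choose a weight $w_j(a,e)\in[0,4]$.

*The **relay** with these weights is*
$$V(X)=\sum_{j=1}^{\ell}\Lambda^{\ell-j}\sum_{e\in X\cap N_j}\Big(\sum_{a\subseteq X}w_j(a,e)-2\Big)\;-\;\Big|X\setminus\bigcup_jN_j\Big|,\tag{3}$$
*where $a$ ranges over the keys of stage $j-1$.*

*A **route** is a sequence of keys $a_0=\emptyset,a_1,\dots,a_\ell$ such that, for each $j\ge1$,*
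$$w_j(a_{j-1},e)\ge3\ \text{ for } e\in a_j,\qquad w_j(a_{j-1},e)\le1\ \text{ for } e\in N_j\setminus a_j .$$

**Example:** Let $k=b=\ell=2$, with stages $\{1,2\}$ and $\{3,4\}$. One relay has
$$\beta_{\{1\}}=20,\quad\beta_{\{2\}}=-40,\quad\beta_{\{3\}}=\beta_{\{4\}}=-2,\quad\beta_{\{1,4\}}=\beta_{\{2,3\}}=3 .$$
Projects 3 and 4 have the same isolated value. The choice of project 1 makes project 4 worthwhile, and the optimum is $\{1,4\}$.

Claim 3.1 says that the optimum always follows the route.

**Claim 3.1** *A relay belongs to $\mathrm{POS}_k$. If it has a route, then $T=a_1\cup\dots\cup a_\ell$ is its unique optimal package.*

pf: Apart from isolated values, the only nonzero coefficients are the numbers $\Lambda^{\ell-j}w_j(a,e)\ge0$ on the $k$-element sets $a\cup\{e\}$.

Projects outside the stages only lower the value, so let $X\ne T$ lie within the stages. Let $j$ be the first stage on which $X$ and $T$ differ. The terms of (3) before stage $j$ agree. The only key of stage $j-1$ contained in $X$ is $a_{j-1}$. Thus $X$ loses at least $\Lambda^{\ell-j}$ relative to $T$ in stage $j$.

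In a later stage $i$, the term for $T$ is nonnegative and the term for $X$ is at most $4bD\Lambda^{\ell-i}$. These later gains total at most $4bD\Lambda^{\ell-j}/(\Lambda-1)<\Lambda^{\ell-j}$. ∎

A planner can follow the route at one stage per round. If the other weights are random, going faster requires a number of evaluations comparable to the number of weights in a stage.

**Theorem 3.1** *Let $b=\lfloor n/(r+1)\rfloor$ and $2\le k\le b$. Then*
$$q(n,k,r)\ \ge\ \frac{1}{6000\,k^2\ln n}\binom bk .$$

pf: See the appendix.

**Corollary 3.1**

*(i) For fixed $k$ and $r$, $q(n,k,r)$ lies between $\Omega(n^k/\log n)$ and $O(n^k)$.*

*(ii) For fixed $k$ and $0<C<k$, a budget of $n^C$ evaluations requires $\Omega\big(n^{1-C/k}/(\log n)^{1/k}\big)$ rounds on $\mathrm{POS}_k$.*

*(iii) For fixed $C>0$ and $k=\lceil(C+1)\log n\rceil$, a budget of $n^C$ evaluations requires $\Omega(n/\log n)$ rounds on $\mathrm{POS}_k$.*

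pf: Part (i) is immediate. For (ii), either $b<k$ or $(b/k)^k\le6000k^2n^C\ln n$, and $r+1>n/(b+1)$. For (iii), $b\ge2k$ would give $\binom bk\ge2^k\ge n^{C+1}$, which is impossible for large $n$. Hence $r+1>n/(2k)$. ∎

For $k=2$, Theorem 3.1 is a bound on locating a minimum $s$–$t$ cut. Join projects $i$ and $j$ by an edge of weight $\beta_{\{i,j\}}/2$. For a large known constant $K$, join $i$ to $s$ with weight $K$ and to $t$ with weight $K-\beta_{\{i\}}-\frac12\sum_{j\ne i}\beta_{\{i,j\}}$. The cut $X\cup\{s\}$ then has weight $nK-V(X)$. With real weights, we thus obtain $\Omega(n^2/(r^2\log n))$ cut evaluations.

## 4 Estimation on a Lattice

A **lattice** is a nonempty family of packages closed under union and intersection. This section shows that $V$ can be estimated accurately on a lattice generated by good packages. The error does not depend on complementarities, however large, that are already settled within the lattice. Describing the candidate optima by implications between projects is an idea we take from Iwata, Fleischer and Fujishige (2001).

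### 4.1 Open Complementarities

Let $\mathcal L$ be a lattice with smallest member $B$ and largest member $U$. For $e\in U\setminus B$, let $G(e)$ be the smallest member containing $e$.

Group the projects of $U\setminus B$ into classes $K_1,\dots,K_c$ according to $G(e)$. Write $G_i$ for the common value on $K_i$, and number the classes so that $|G_i|$ is nondecreasing. Put
$$P_0=B,\qquad P_i=B\cup K_1\cup\dots\cup K_i .$$
If $e\in G_i\setminus B$, then $G(e)\subseteq G_i$, so $e$ lies in $K_i$ or in an earlier class. It follows that $P_i=G_1\cup\dots\cup G_i$ and $G_i\setminus K_i=G_i\cap P_{i-1}$ both belong to $\mathcal L$. A member of $\mathcal L$ that meets $K_i$ contains $G_i$.

**Claim 4.1** *A strictly increasing sequence of lattices has at most $h=n^2+n+1$ terms.*

pf: Consider the $n^2+n$ statements of the forms "$e\in X$", "$e\notin X$", and "$e\in X$ implies $e'\in X$" with $e\ne e'$. Suppose that a package $Y$ satisfies every such statement that holds throughout $\mathcal L$. Then $B\subseteq Y\subseteq U$ and $Y=B\cup\bigcup_{e\in Y\setminus B}G(e)$, so $Y\in\mathcal L$. Each enlargement of the lattice therefore falsifies a new statement. ∎

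*A set $I$ has **level** $i\ge1$ if $I\subseteq P_i$ and $I\not\subseteq P_{i-1}$. It is **open** if, in addition, $I\not\subseteq G_i$. Let $\mathcal O_i$ be the family of open sets of level $i$. The **open weight** of $\mathcal L$ is*
$$W=\sum_i\sum_{I\in\mathcal O_i}\beta_I .$$

An open set contains a project of $K_i$ and a project outside $G_i$, so its coefficient is nonnegative. For $X\in\mathcal L$,
$$V(X)=V(B)+\sum_{i:\,K_i\subseteq X}\Big(V(P_i)-V(P_{i-1})-\sum_{I\in\mathcal O_i}\beta_I\,\mathbf 1[I\not\subseteq X]\Big).\tag{4}$$
To verify this, note that $V(P_i)-V(P_{i-1})$ is the sum of the coefficients of level $i$. If $K_i\not\subseteq X$, no set of level $i$ lies in $X$. If $K_i\subseteq X$, only the open ones can fail to lie in $X$.

Claim 4.2 says that good generators leave little weight open.

**Claim 4.2** *Let $o=\max_{X\in\mathcal L}V(X)$. If $\mathcal L$ is generated by packages of value at least $o-\delta$, then $W\le n^3\delta$.*

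pf: The loss $\lambda(X)=o-V(X)$ is nonnegative on $\mathcal L$. By (1), both $\lambda(X\cup Y)$ and $\lambda(X\cap Y)$ are at most $\lambda(X)+\lambda(Y)$.

Each of $B,G_1,\dots,G_c$ is an intersection of at most $n$ generators, so its loss is at most $n\delta$. The set $P_{i-1}$ is either $B$ or a union of at most $n-1$ of the $G_j$. Hence $\lambda(P_{i-1})\le(n-1)n\delta$. Therefore
$$\sum_{I\in\mathcal O_i}\beta_I=V(P_i)-V(P_{i-1})-V(G_i)+V(G_i\setminus K_i)\le\lambda(P_{i-1})+\lambda(G_i)\le n^2\delta .$$
There are at most $n$ levels. ∎

### 4.2 Two Estimators

Fix $\varepsilon=1/(4n^4)$.

*An **estimate** on $\mathcal L$ consists of the number $W$ and a function $\tilde V$ such that $|\tilde V(X)-V(X)|\le\varepsilon W$ for all $X\in\mathcal L$.*

Our first estimator uses approximate inclusion–exclusion (Linial and Nisan 1990). We need the following published result (Kahn, Linial and Samorodnitsky 1996; Buhrman, Cleve, de Wolf and Zalka 1999). For $k\ge1$ and $0<\varepsilon<1/3$, there is a real polynomial $\pi$ of degree $O(\sqrt{k\log(1/\varepsilon)})$ with
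$$|\pi(0)-1|\le\varepsilon,\qquad|\pi(j)|\le\varepsilon\quad\text{for }j=1,\dots,k .$$
Our second estimator samples open sets by repeated subdivision. A similar subdivision is used to learn coverage functions by Chakrabarty and Huang (2012).

**Claim 4.3** *For $V\in\mathrm{POS}_k$ and any given lattice, an estimate can be obtained in either of two ways:*

*(a) deterministically, in one round, with $n^{O(\sqrt{k\log n})}$ evaluations;*

*(b) with failure probability at most $2\cdot10^{-n}$, in $k-1$ rounds, with $O(k2^kn^{10})$ evaluations.*

pf of (a): Let $\Delta=O(\sqrt{k\log n})$ be the degree of $\pi$. Define $\tilde V$ by replacing $\mathbf 1[I\not\subseteq X]$ in (4) with $1-\pi(|I\setminus X|)$. The open coefficients are nonnegative and vanish when $|I|>k$, so the error is at most $\varepsilon W$.

It remains to compute $\tilde V$. Write $\pi(x)=\sum_{j\le\Delta}c_j\binom xj$. Then
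$$\sum_{I\in\mathcal O_i}\beta_I\,\pi(|I\setminus X|)=\sum_{S\subseteq N\setminus X,\ |S|\le\Delta}c_{|S|}\,M_i(S),$$
where
$$M_i(S)=\sum_{I\in\mathcal O_i,\ I\supseteq S}\beta_I=m(S,P_i)-m(S,P_{i-1})-m(S,G_i)+m(S,G_i\setminus K_i).$$
Also $W=\sum_iM_i(\emptyset)$. By (2), it suffices to evaluate $C\setminus A$ for all $|A|\le\Delta$, where $C$ ranges over the sets $P_i$, $G_i$ and $G_i\setminus K_i$. These are at most $(3n+1)(n+1)^\Delta$ packages, and all are known in advance.

pf of (b): Call $[A,C]=\{I:A\subseteq I\subseteq C\}$ a cell, with mass $m(A,C)$. Classify an open set of level $i$ by its smallest project in $K_i$ and its smallest project outside $G_i$. This partitions the open sets into at most $n^2$ cells with $|A|=2$. In the first round, find their masses from (2) and evaluate every $P_i$. This gives $W$. If $W=0$, formula (4) determines $V$ on $\mathcal L$.

Otherwise, choose a cell with probability proportional to its mass. A cell $[A,C]$ splits into the single set $A$ and at most $n$ smaller cells, according to the smallest project of $I\setminus A$. If $|A|<k$, one round of at most $n2^k$ evaluations gives the masses of the smaller cells, and $\beta_A$ follows by subtraction. Choose a part in proportion to its mass and continue. When $|A|=k$, only $A$ can have a nonzero coefficient in the cell. After at most $k-2$ such rounds, we have drawn an open set $I$ with probability $\beta_I/W$.

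Make $M=24n^9$ independent draws in parallel. Define $\tilde V$ by replacing each open coefficient $\beta_I$ in (4) with $W/M$ times the number of times $I$ was drawn. By Hoeffding's inequality and a union bound over $X$, the failure probability is at most
$$2^{n+1}e^{-2M\varepsilon^2}=2^{n+1}e^{-3n}\le2\cdot10^{-n}.\qquad\blacksquare$$

## 5 ALGO–R

ALGO–R keeps a family $\mathcal C$ of candidates and evaluates a random sample of them. A typical candidate lies in the lattice generated by the sampled packages that are at least as good as it is. An estimate on that lattice is accurate enough to discard the candidate without evaluating it.

**ALGO–R** *with $p$ phases:*

*Step 0:* Let $\mathcal C$ be the family of all packages. Put $z=2^{n/(p+1)}$ and $s=\lceil hz\rceil$. Perform Steps 1–3 a total of $p$ times, stopping early if $\mathcal C$ is empty.

*Step 1:* Draw $s$ packages independently and uniformly from $\mathcal C$ and evaluate them. Number them so that $V(X_1)\ge\dots\ge V(X_s)$. Let $\mathcal L_i$ be the lattice generated by $X_1,\dots,X_i$.

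*Step 2:* In parallel, obtain an estimate $(W_i,\tilde V_i)$ on each distinct $\mathcal L_i$. Record a maximizer $Y_i$ of $\tilde V_i$ on $\mathcal L_i$ as a *finalist*.

*Step 3:* Delete from $\mathcal C$ every $T$ such that, for some $i$,
$$T\in\mathcal L_i\quad\text{and}\quad\tilde V_i(T)+2\varepsilon W_i\le\tilde V_i(Y_i).$$

*Step 4:* If $|\mathcal C|>10z$, give up. Otherwise evaluate the finalists and the remaining candidates, and announce the best.

By Claim 4.1, Step 2 involves at most $h$ lattices. Claim 5.1 says that the deletions are safe.

**Claim 5.1** *If all estimates succeed and ALGO–R does not give up, it announces an optimal package.*

pf: A deleted package satisfies
$$V(T)\le\tilde V_i(T)+\varepsilon W_i\le\tilde V_i(Y_i)-\varepsilon W_i\le V(Y_i).$$
Hence some finalist or remaining candidate is optimal. ∎

*In a given phase, let $i(T)$ be the number of sampled packages with value at least $V(T)$. The candidate $T$ is **spanned** if $i(T)\ge1$ and $T\in\mathcal L_{i(T)}$.*

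The algorithm does not know $i(T)$, which is why it tries every $i$.

**Claim 5.2** *If the estimates of a phase succeed, every spanned candidate is deleted.*

pf: Let $i=i(T)$, let $o$ be the maximum of $V$ on $\mathcal L_i$, and put $\delta=o-V(T)\ge0$. Each of $X_1,\dots,X_i$ has value at least $o-\delta$. By Claim 4.2, $4\varepsilon W_i\le\delta$. Therefore
$$\tilde V_i(T)+2\varepsilon W_i\le o-\delta+3\varepsilon W_i\le o-\varepsilon W_i\le\tilde V_i(Y_i).\qquad\blacksquare$$

Claim 5.3 says that almost every candidate is spanned. Its proof is a symmetry argument of the kind used by Clarkson (1995).

**Claim 5.3** *The expected fraction of $\mathcal C$ that is not spanned is at most $h/(s+1)\le1/z$.*

pf: Draw one more uniform candidate $T$. Sort all $s+1$ draws by decreasing value, breaking ties at random. Call a position *new* if it is the first, or if its package is outside the lattice generated by the packages before it. By Claim 4.1, at most $h$ positions are new.

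Given the sorted list, the position of $T$ is uniform. If that position is not new, $T$ lies in a lattice generated by samples of value at least $V(T)$, so $T$ is spanned. ∎

**Theorem 5.1**

*(i) For $1\le r\le n$ and $2\le k\le n$,*
$$q(n,k,r)\le n^{O(1)}\,2^{\,n/\lceil r/2\rceil}+n^{O(\sqrt{k\log n})}.$$

*(ii) On $\mathrm{POS}_k$, an optimal package can be located with probability at least $2/3$ using $O(kn/\log n)$ rounds and $2^kn^{O(1)}$ evaluations.*

pf: Let $Z_t$ equal $|\mathcal C|$ after $t$ phases if all estimates so far have succeeded, and zero otherwise. Claims 5.2 and 5.3 give $\mathbb E Z_{t+1}\le\mathbb E Z_t/z$. Hence $\mathbb E Z_p\le2^n/z^p=z$, and $\Pr(Z_p>10z)\le1/10$.

For (i), take $p=\lceil r/2\rceil-1$ and use estimator (a), which cannot fail. There are $2p+1\le r$ rounds. The evaluations consist of $ps$ samples, at most $ph$ estimates, and at most $ph+10z$ packages in Step 4.

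For (ii), take $p=\lceil n/\log n\rceil$, so that $z\le n$, and use estimator (b). There are at most $kp+1$ rounds. The probability that some estimate fails is at most $2ph\cdot10^{-n}<1/10$. In both cases Claim 5.1 completes the proof. ∎

Combining the two theorems gives our main result.

**Corollary 5.1** *For the class POS and $1\le r\le\sqrt n/(\log n)^{3/2}$,*
$$q(n,n,r)=2^{\Theta(n/r)}.$$
*If $r=o(\sqrt n/(\log n)^{3/2})$, then*
$$(1-o(1))\,\frac n{r+1}\ \le\ \log q(n,n,r)\ \le\ (1+o(1))\,\frac n{\lceil r/2\rceil}.$$

pf: Apply Theorem 3.1 with $k=\lceil b/2\rceil$. Since $\binom bk\ge2^b/(b+1)$ and $\mathrm{POS}_k\subseteq\mathrm{POS}$, we obtain $\log q\ge n/(r+1)-O(\log n)$. For the upper bound, apply Theorem 5.1(i) with $k=n$. The logarithm of its second term is $O(\sqrt n\,(\log n)^{3/2})$. ∎

## 6 The Magnitude of Complementarities

The coefficients of a relay span many orders of magnitude. We now show that this feature is necessary.

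*The **total complementarity** of $V$ is $H(V)=\sum_{|I|\ge2}\beta_I$.*

**Claim 6.1** *For $t\ge1$, a sequence of $t$ successful estimates yields a package whose value is within $H(V)/n^{t+3}$ of the optimum.*

pf: Let $\mathcal L_0$ be the lattice of all packages. Its open weight is $W_0=H(V)$. Given an estimate $(W_j,\tilde V_j)$ on $\mathcal L_j$, let $\mathcal L_{j+1}$ be generated by
$$\mathcal F_{j+1}=\Big\{X\in\mathcal L_j:\ \tilde V_j(X)\ge\max_{\mathcal L_j}\tilde V_j-2\varepsilon W_j\Big\}.$$
By induction, $\mathcal F_{j+1}$ contains every optimal package. Each of its members is within $4\varepsilon W_j=W_j/n^4$ of the optimum. Claim 4.2 then gives $W_{j+1}\le W_j/n$. Any member of $\mathcal F_t$ has the required value. ∎

The matching lower bound uses a theorem of Nisan and Wigderson (1993). Two players hold maps $f$ and $g$ of a $D$-element set into itself. From a fixed starting point they apply $f,g,f,\dots$, for $\ell$ steps in all. Any randomized protocol with fewer than $\ell$ messages that finds the endpoint with probability $2/3$ exchanges $\Omega(D/\ell^2)-O(\ell\log D)$ bits.

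**Theorem 6.1** *Fix $k$ and let $n\le H\le2^{\sqrt n}$. Consider the functions in $\mathrm{POS}_k$ with integer coefficients and $H(V)\le H$, and require success with probability $2/3$.*

*(i) An optimal package can be located with $O(\log H/\log n)$ rounds and $O(n^{10.5})$ evaluations.*

*(ii) If $C>0$ and $k\ge2C+5$, a budget of $n^C$ evaluations requires $\Omega(\log H/\log n)$ rounds.*

*In particular, the optimal number of rounds is $\Theta(\log H/\log n)$ when $C\ge11$ and $k\ge2C+5$.*

pf of (i): Apply Claim 6.1 with estimator (b) and $t=\lceil\log H/\log n\rceil=O(\sqrt n)$. The error is less than one, so it is zero.

pf of (ii): Take $b=\lfloor\sqrt n\rfloor$. Then $D=\Theta(n^{(k-1)/2})$, and $\Lambda\le n^k$ for large $n$. Suppose that an $r$-round algorithm exists and that $\ell=2r+2$ satisfies $\Lambda^\ell\le H$. Then $\ell\le\sqrt n$, so $\ell$ stages fit in $N$.

Identify the keys of each stage with the players' $D$-element set, and identify the key of stage $0$ with their starting point. In odd stages, set $w_j(a,e)=3$ if $e\in f(a)$ and $w_j(a,e)=0$ otherwise. In even stages, use $g$. The resulting relay has integer coefficients and total complementarity at most $\Lambda^\ell$. Its route is the players' sequence, so by Claim 3.1 its optimum reveals the endpoint.

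The value of a package is a sum of two integers, one known to each player and each with $O(\ell\log n)$ bits. The players can therefore simulate the algorithm with $2r$ messages and $O(n^{C+1/2}\log n)$ bits. But $D/\ell^2=\Omega(n^{(k-3)/2})=\Omega(n^{C+1})$, a contradiction for large $n$. Hence $4r\ge2r+2>\log H/(k\log n)$. ∎

## 7 Discussion

Our lower bounds apply to every algorithm that learns about $V$ by evaluating packages. This includes bottom–up algorithms and schemes that divide the projects among separate authorities. Our own algorithms are not bottom–up, since they evaluate packages that omit projects of the current best package. ALGO–R also uses exponential computation.

Several gaps remain. The two exponents in Corollary 5.1 differ by a factor of at most two. For unrestricted decomposition size, we have not proved the upper bound $2^{O(n/r)}$ beyond $r=\sqrt n/(\log n)^{3/2}$. The obstacle is the cost of estimator (a), and a cheaper one-round estimator would extend the range immediately. For fixed $k$ and arbitrary real coefficients, there is a polynomial gap between Corollary 3.1(ii) and Theorem 5.1(ii).

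Both estimators depend on the signs of the coefficients. They do not apply to general supermodular functions, and we have not resolved Page's question about bottom–up efficiency for quasi-supermodular functions.

## Appendix

### A Proof of Theorem 3.1

We hide a random route among Gaussian weights. Bounding the information in adaptive Gaussian measurements is a method from sparse recovery (Arias-Castro, Candès and Davenport 2013; Price and Woodruff 2013). We apply it to a comparison experiment that releases one key per round.

Suppose that an algorithm uses $r$ rounds and $q$ evaluations. We may assume that it respects these limits on any sequence of answers. Let $\ell=r+1$. The proof has four parts.

**Part 1: The distribution.** Choose the keys $a_1,\dots,a_\ell$ independently and uniformly, and put $T=\bigcup_ja_j$. Consider vectors with one coordinate for each weight $w_j(a,e)$. There are at most $\ell bD\le n^k$ coordinates.

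Let $\gamma$ be a standard Gaussian vector independent of the keys. Define $\tau>0$ by $\tau^2=2\ln(40n^k)$, so that $\tau^2\le5k\ln n$. Let $\mu_j$ equal $6\tau$ on the $d$ coordinates $(j,a_{j-1},e)$ with $e\in a_j$, and zero elsewhere. Put
$$\xi=\gamma+\sum_{j=1}^\ell\mu_j,\qquad w_j(a,e)=\frac12+\frac{\xi(j,a,e)}{2\tau},$$
and define $V$ by (3).

With probability at least $1-2n^ke^{-\tau^2/2}=19/20$, every coordinate of $\gamma$ lies in $[-\tau,\tau]$. In that event $V$ is a relay with route $a_0,\dots,a_\ell$. By Claim 3.1, the algorithm announces $T$ with probability at least $\frac23\cdot\frac{19}{20}=\frac{19}{30}$. By averaging, we may fix its random choices so that this remains true.

**Part 2: Evaluations as measurements.** For each package $X$, the value $V(X)$ is a known affine function of $\xi$. Apply Gram–Schmidt to the linear parts of these functions in the order in which the packages are named. An evaluation then either gives no new information or reveals $y=\langle u,\xi\rangle$, where $u$ is a unit vector orthogonal to the earlier ones.

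The values can be recovered from the measurements $y$. There are at most $q$ measurements, and the vectors used in round $\rho$ are determined by the measurements of earlier rounds.

Given the keys and the earlier measurements, the component of $\gamma$ orthogonal to the earlier vectors is still standard Gaussian. The next measurement therefore has the law
$$y\sim\mathcal N\Big(\Big\langle u,\sum_{j}\mu_j\Big\rangle,\,1\Big).$$
Let $\mathsf P$ be the resulting joint law of the keys and measurements.

**Part 3: The comparison experiment.** Define a second law $\mathsf Q$ with the same distribution of keys and the same rule for choosing the vectors $u$. In round $\rho$, draw each measurement from
$$y\sim\mathcal N\Big(\Big\langle u,\sum_{j\le\rho}\mu_j+\sum_{j>\rho}\mathbb E\mu_j\Big\rangle,\,1\Big),$$
where $\mathbb E\mu_j$ is the average of $\mu_j$ over the keys.

Under $\mathsf Q$, the measurements of the first $\rho$ rounds are independent of $(a_{\rho+1},\dots,a_\ell)$. In particular, the announced package is independent of $a_\ell$. It equals $T$ with probability at most $1/D\le1/2$.

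The total variation distance between $\mathsf P$ and $\mathsf Q$ is thus at least $\frac{19}{30}-\frac12=\frac2{15}$. By Pinsker's inequality,
$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\ge\frac8{225}.\tag{5}$$

**Part 4: The divergence.** Put $\nu_j=\mu_j-\mathbb E\mu_j$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)=\frac12\,\mathbb E_{\mathsf Q}\sum_{\rho=1}^r\ \sum_{u\text{ in round }\rho}\Big(\sum_{j>\rho}\langle u,\nu_j\rangle\Big)^2 .$$

Condition on the measurements before round $\rho$. This fixes the vectors of round $\rho$. Under $\mathsf Q$, it leaves $a_\rho,\dots,a_\ell$ independent and uniform.

For $j>\rho$, the variable $\langle u,\nu_j\rangle$ depends only on $(a_{j-1},a_j)$ and has mean zero. The terms with odd $j$ are mutually independent, as are those with even $j$. Hence
$$\mathbb E\Big(\sum_{j>\rho}\langle u,\nu_j\rangle\Big)^2\le2\sum_{j>\rho}\mathbb E\langle u,\nu_j\rangle^2\le2\sum_{j>\rho}\mathbb E\langle u,\mu_j\rangle^2 .$$

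Let $u_j$ be the part of $u$ on the coordinates of stage $j$. Since $j\ge2$, the key $a_{j-1}$ is uniform over $D$ possibilities. Independently of that key, each $e\in N_j$ belongs to $a_j$ with probability $d/b$. By Cauchy–Schwarz,
$$\mathbb E\langle u,\mu_j\rangle^2\le36\tau^2d\;\mathbb E\sum_{e\in a_j}u(j,a_{j-1},e)^2=\frac{36\tau^2d^2}{bD}\,\|u_j\|^2 .$$

We have $\sum_j\|u_j\|^2=1$, and there are at most $q$ vectors. Therefore
$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le\frac{36\tau^2d^2q}{bD}.$$
Combine this with (5), and use $bD\ge k\binom bk$, $d\le k$ and $\tau^2\le5k\ln n$:
$$q\ \ge\ \frac{8\,bD}{8100\,\tau^2d^2}\ \ge\ \frac1{6000\,k^2\ln n}\binom bk .\qquad\blacksquare$$
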